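\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem,algorithm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{question}{Question}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\pr}{\mathbf{Pr}}
\newcommand{\eps}{\epsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\sgn}{\mathrm{sign}}
\newcommand{\relu}{\mathrm{ReLU}}
\newcommand{\lwe}{\mathrm{LWE}}
\newcommand{\tlwe}{\mathrm{TLWE}}

\title{Cryptographic Hardness of Learning Three ReLUs, and the\\
Quasi-Polynomial Complexity of Constant-Size Networks}
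\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider distribution-free learning of ReLU networks that have a constant number of units and weights of norm at most one. The examples lie in the unit ball of $\R^d$, and the conditional mean of each label is the value of the network. One ReLU can be learned to squared error $\eps$ in time $\poly(d,1/\eps)$. For larger fixed sizes, the known algorithms take time exponential in a power of $1/\eps$, and no super-polynomial lower bound was known for improper learners.

We show that the complexity of this problem is quasi-polynomial. Assuming the polynomial hardness of Learning with Errors (LWE), a signed sum of three ReLUs cannot be learned in polynomial time. Assuming its quasi-polynomial hardness, three ReLUs require time $2^{\Omega(\log^2(1/\eps))}$, and $15j$ ReLUs require time $2^{\Omega(\log^{j+1}(1/\eps))}$ for every fixed $j$. Conversely, we give an algorithm that learns networks of any fixed size and any depth in time $d\cdot 2^{\mathrm{polylog}(1/\eps)}$.
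\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}

A rectified linear unit applies the map $\relu(t)=\max\{0,t\}$ to an affine function of its inputs. This paper concerns the smallest networks built from such units: the number of units is a constant, and all weights are bounded by one.

\begin{definition}[ReLU Network]\label{def:net}
A \emph{network of size $k$} on $\R^d$ is a function $f=p_{k+1}$, where
\[
p_i(x)=\langle w_i,x\rangle+b_i+\sum_{j<i}a_{ij}\,\relu(p_j(x)),\qquad i=1,\dots,k+1,
\]
and $\|w_i\|,|b_i|,|a_{ij}|\le 1$. A \emph{signed sum of $k$ ReLUs} is the special case $f(x)=\sum_{i\le k}\pm\relu(\langle w_i,x\rangle)$.
\end{definition}

We work in the well-specified regression model, which goes back to the probabilistic concepts of Kearns and Schapire~\cite{KS94}.

\begin{definition}[Learning with Zero-Mean Noise]\label{def:learn}
The learner receives i.i.d.\ samples $(x,y)$ with $\|x\|\le1$ and $y\in[-1,1]$. The distribution of $x$ is arbitrary, and $\E[y\mid x]=f(x)$ for an unknown $f$ in a known class. With probability at least $2/3$, the learner must output a hypothesis $h$, of any form, with $\E[(h(x)-f(x))^2]\le\eps$. Its running time also bounds the number of samples and the time needed to evaluate $h$.
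\end{definition}

For a single ReLU, the GLMtron algorithm~\cite{KKKS11} solves this problem in time $\poly(d,1/\eps)$. For more units, the known algorithms approximate the network by a polynomial and apply a kernel method~\cite{GKKT17,GK19}. The degree must be a power of $1/\eps$, so for fixed $k$ they run in time $\poly(d)\cdot2^{\poly(1/\eps)}$.

The existing lower bounds do not explain this gap. Each of them needs the number of units to grow~\cite{KS09,DV21}, or the labels to be adversarial~\cite{GKKT17,DKMR22b}, or the hypothesis to be a network of the same size~\cite{BR92,GKMR21}. To our knowledge, the following question was open for every $k\ge2$.

\begin{question}\label{q:main}
Can networks of a fixed size $k$ be learned with zero-mean noise in time $\poly(d,1/\eps)$? If not, is an exponential dependence on a power of $1/\eps$ necessary?
\end{question}

For every $k\ge3$, we answer both parts in the negative. The first answer assumes the hardness of LWE, and the second is unconditional.

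\subsection{Our Results}

The LWE problem~\cite{Reg09} asks one to tell noisy random linear equations modulo $q$ from uniformly random ones. Assumption~\ref{asm:lwe} states the two standard levels of hardness that we use.

\begin{theorem}[Hardness]\label{thm:hard}
The following hold even when the labels lie in $\{\pm1\}$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item Assume the polynomial hardness of LWE. Then signed sums of three ReLUs cannot be learned in time $\poly(d,1/\eps)$.
\item Assume the quasi-polynomial hardness of LWE. Let $k_1=3$, and let $k_j=15j$ for $j\ge2$. For every $j\ge1$ there is $c_j>0$ such that signed sums of $k_j$ ReLUs cannot be learned in time $\poly(d)\cdot2^{c_j\log^{j+1}(1/\eps)}$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Algorithm]\label{thm:alg}
For every $k$ there is a constant $a_k$ such that networks of size $k$ can be learned in time $d\cdot2^{O_k(\log^{a_k}(2/\eps))}$. The number of samples does not depend on $d$.
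\end{theorem}

Thus, for each fixed $k\ge 3$, the optimal dependence on $1/\eps$ is quasi-polynomial and not polynomial. Moreover, the exponent $a_k$ must tend to infinity with $k$, already for one hidden layer. We do not determine the best $a_k$, and we do not decide whether two ReLUs can be learned in polynomial time.

\subsection{Brief Technical Overview}

\paragraph{The Reduction}
We build on the reduction of Diakonikolas, Kane, Manurangsi and Ren~\cite{DKMR22} from LWE to learning halfspaces with Massart noise. They lift an LWE sample to a Gaussian vector whose projection on the secret lies near an arithmetic progression. Their key observation is that the spacing and the offset can be chosen afresh for each sample, while the secret stays the same. Following~\cite{DK22}, they mix progressions that have one point in common, so that the other points spread into intervals. A Veronese map then turns polynomials of the projection into linear functions.

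We use the common point to carry a distribution of our choice. From $m=O(1)$ LWE samples with secret $s$, we produce a matrix $X\in\R^{m\times n}$ such that $Xs$ lies very close to a shifted lattice $c+B\Z^m$. The shift $c$ is drawn from a distribution $\pi$ supported near the origin. The basis $B$ is drawn from a smooth density. The label has mean proportional to $g(c)$, where $g$ is a signed sum of ReLUs of polynomials that vanishes outside a ball.

If $Xs$ is near $c$, the label has the correct mean. If $Xs$ is near $c+Bv$ with $v\ne0$, then $g(Xs)=0$, so we need the label to be unbiased. The randomness of $B$ makes the likelihood of such a point a smooth function of $c$. By Taylor's theorem, the bias is $n^{-\Omega(D)}$ provided that $g$ is orthogonal under $\pi$ to all polynomials of degree $D$.

It remains to find $g$ with few units and $D=\omega(1)$. This is impossible for $m=1$, because $g$ then has $O(1)$ sign changes. In the plane, three ReLUs can make $g$ behave like $\max\{z_1,z_2\}$ near the origin. No polynomial of low degree has this sign pattern at many scales, which gives $D=\Theta(\log n)$. Each further copy of the planar function multiplies $D$ by $\Theta(\log n)$.

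\paragraph{The Algorithm}
We do not approximate $f$ by a polynomial. We show only that if $f$ is far from a constant $v$ under some distribution, then $f-v$ has inverse quasi-polynomial correlation with a polynomial of polylogarithmic degree. Boosting on the level sets of the hypothesis then learns $f$.

The sign of $f-v$ is a function of $O(1)$ affine forms. If these forms had a margin, a standard construction would give a polynomial with the same sign. There is no margin in general. We therefore choose a maximal set of forms that are simultaneously not too small, and we use the continuity of $f$ to ignore the others.

\subsection{Prior and Related Work}

Hardness of improper learning with a growing number of units follows from results on intersections of halfspaces~\cite{KS09,DV21,Tie24,Var26}. For Gaussian examples, one-hidden-layer networks of polynomial width are hard under lattice assumptions~\cite{LZZ25}, while bias-free networks of fixed width are learnable in polynomial time~\cite{CN24,DK24}.

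Gaussians that are periodic in hidden directions were related to lattice problems in~\cite{BRST21}. The lift from the torus that we use comes from~\cite{GVV22,DKMR22}. Lemma~\ref{lem:corner} is a quantitative form of the fact that an intersection of two majorities has logarithmic threshold degree~\cite{She13}. Its proof adapts the geometric-grid argument of O'Donnell and Servedio~\cite{OS10}.

The univariate polynomial in Section~\ref{sec:alg} is that of Newman~\cite{New64} and of Beigel, Reingold and Spielman~\cite{BRS95}. It has been used to learn noiseless intersections of halfspaces with small weights or with a margin~\cite{KOS04,KS08}; see~\cite{PV26} for recent work on the margin case. Boosting for regression by refining level sets is due to Kalai~\cite{Kal04}, and we use its multicalibration form~\cite{HKRR18,GHK23}.

\paragraph{Organization}
Section~\ref{sec:prelim} fixes notation and states the hardness assumption. Section~\ref{sec:red} gives the reduction, and Section~\ref{sec:alg} gives the algorithm. Section~\ref{sec:disc} lists what remains open. The Appendix contains the routine proofs and derives Theorem~\ref{thm:hard} from the reduction.

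\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation and Basic Definitions}
Logarithms are in base $2$, and $\T=\R/\Z$. We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, and $\|\cdot\|_F$ for the Frobenius norm. In any dimension $m$, the Gaussian density of width $r$ is $\rho_r(x)=r^{-m}\exp(-\pi\|x\|^2/r^2)$. The discrete Gaussian of width $r$ on a shifted lattice gives each of its points a probability proportional to $\rho_r$. We treat real arithmetic and sampling from these distributions as exact.

\begin{fact}\label{fact:poisson}
Let $m$ be a constant, let $B\in\R^{m\times m}$ be invertible with $\|B\|\le5$, and let $r\ge5\sqrt n$. For every $u\in\R^m$,
\[
|\det B|\sum_{v\in\Z^m}\rho_r(u+Bv)=1\pm O(e^{-\pi n}).
\]
\end{fact}
\begin{proof}
By Poisson summation, the error is at most $\sum_{v\ne0}e^{-\pi r^2\|B^{-\top}v\|^2}\le\sum_{v\ne0}e^{-\pi n\|v\|^2}$.
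\end{proof}

\paragraph{Learning with Errors}
In $\lwe(\ell,q)$, a secret $s\in\Z_q^\ell$ is drawn uniformly. Under the alternative hypothesis, each sample is $(a,\langle a,s\rangle+e \bmod q)$. Here $a$ is uniform, and $e$ is a discrete Gaussian on $\Z$ whose width is a large constant times $\sqrt\ell$. Under the null hypothesis, the samples are uniform. The \emph{advantage} of a test is its acceptance probability under the alternative minus that under the null.

\begin{assumption}[Hardness of LWE]\label{asm:lwe}
\emph{Polynomial hardness} states that for every modulus $q\le\ell^{O(1)}$, no algorithm running in time $\ell^{O(1)}$ solves $\lwe(\ell,q)$ with advantage $\ell^{-O(1)}$ for all large $\ell$. \emph{Quasi-polynomial hardness} is the same statement with the bound $2^{\log^{O(1)}\ell}$ on the modulus, the time and the inverse advantage.
\end{assumption}

Polynomial hardness is implied by the subexponential assumption of~\cite{DKMR22}. Our reduction starts from the following continuous problem.

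\begin{definition}[LWE on the Torus]
In $\tlwe(n,\sigma)$, the secret is uniform among the vectors $s\in\{\pm1\}^n$ with $s_n=1$. The samples are independent points $a\in\T^n$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item {\bf Alternative hypothesis}: $a_1,\dots,a_{n-1}$ are uniform, and $a_n$ is set so that $\langle a,s\rangle=e \bmod 1$, for an independent $e\sim\rho_\sigma$.
\item {\bf Null hypothesis}: $a$ is uniform.
\end{enumerate}
\end{definition}

The next fact is a special case of~\cite[Theorem B.1]{DKMR22}, which rests on~\cite{Mic18,GVV22}.

\begin{fact}\label{fact:torus}
Let $q,M\le2^{\log^{O(1)}\ell}$ and $n=\ell^2+1$. There is $\sigma=\Theta(\ell^{3/2}/q)$ with the following property, for all large $\ell$. If $\tlwe(n,\sigma)$ can be solved with advantage $1/2$ using $M$ samples and time $T$, then $\lwe(\ell,q)$ can be solved with advantage $\Omega(1/M)$ in time $T+\poly(M,\ell,\log q)$.
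\end{fact}

\section{Reduction from LWE to Learning Sums of ReLUs}\label{sec:red}

Fix $j\ge1$, let $m=2j$, and let $k_j$ be as in Theorem~\ref{thm:hard}. In this section, $n$ is sufficiently large and all implied constants depend only on $j$.

\begin{theorem}\label{thm:red}
There are constants $c_0,C_0>0$ with the following property. Let $d=(mn+1)^6$ and $\eps=n^{-C_0}$, and suppose that
\[
n^{3C_0}\le T\le2^{c_0\log^{j+1}n}\qquad\text{and}\qquad 2^{-n}\le\sigma\le T^{-2}.
\]
If signed sums of $k_j$ ReLUs on $\R^d$ with labels in $\{\pm1\}$ can be learned to error $\eps$ in time $T$, then $\tlwe(n,\sigma)$ can be solved with advantage $1/2$ using $2mT$ samples and time $\poly(T)$.
\end{theorem}

Section~\ref{ssec:gadget} constructs the function $g$ and the distribution $\pi$. Section~\ref{ssec:sample} plants them in hidden directions.

\subsection{The Low-Dimensional Hard Instance}\label{ssec:gadget}

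For $u\in\R^2$, define
\[
G(u)=\relu(u_1-u_2-\|u\|^2)+\relu(1+u_2-\|u\|^2)-\relu(1-\|u\|^2).
\]
All three terms vanish when $\|u\|\ge2$. The function $G$ is $18$-Lipschitz, and $|G|\le2$. When $\|u\|\le1/2$, the last two units are active, so
\begin{equation}\label{eq:corner}
G(u)=\max\{u_1-\|u\|^2,\;u_2\}.
\end{equation}
In particular, $G(0)=0$. The first lemma shows that, against polynomials of low degree, $G$ can imitate a point mass of either sign at the origin.

\begin{lemma}\label{lem:corner}
Let $D\ge1$, $t=256^{-2D}/4$, and $U_D=\{\pm256^i\,t:0\le i\le D\}^2$. Then $|G|\ge t/2$ on $U_D$. For each $b\in\{\pm1\}$, there is a nonnegative measure $\omega_{D,b}$ on $U_D$, of mass at most $4/t$, such that
\[
\int G\,q\;d\omega_{D,b}=b\,q(0)\qquad\text{for every polynomial $q$ of degree at most $D$.}
\]
This measure can be computed in time $\poly(D)$.
\end{lemma}

\begin{proof}
On $U_D$ we have $|u_1|,|u_2|\ge t$ and $\|u\|^2\le t/2$. By~\eqref{eq:corner}, $|G(u)|\ge t/2$, and $G(u)$ is negative exactly when both coordinates are negative.

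Let $q$ have degree at most $D$ and $q(0)\ne0$. We claim that some $u\in U_D$ satisfies
\begin{equation}\label{eq:agree}
G(u)q(u)\ge t\,|q(0)|/4 .
\end{equation}
Write $q(u)=\sum_\beta q_\beta(u/t)^\beta$, and let $\alpha$ be a multi-index maximizing $s_\beta=|q_\beta|\,16^{\|\beta\|^2}$. Consider the four points $u=t\,(\pm256^{\alpha_1},\pm256^{\alpha_2})$. At each of them, the term indexed by $\beta$ has absolute value
\[
|q_\beta|\,16^{2\langle\alpha,\beta\rangle}=s_\beta\,16^{\|\alpha\|^2-\|\beta-\alpha\|^2}.
\]
We have $\sum_{v\in\Z^2\setminus\{0\}}16^{-\|v\|^2}<1/2$, so the term indexed by $\alpha$ dominates. At these four points, $q(u)$ therefore has the sign of $q_\alpha u^\alpha$, and $|q(u)|\ge s_\alpha/2\ge|q(0)|/2$.

It follows that $q$ is positive at an even number of the four points. The function $-G$ is positive at exactly one of them. Hence $q$ and $G$ have the same sign at one of the points, which proves~\eqref{eq:agree}.

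Consider the functionals $q\mapsto\int Gq\,d\omega$, where $\omega\ge0$ has mass at most $4/t$. They form a compact convex set. If $q\mapsto b\,q(0)$ lay outside this set, a separating polynomial $q$ would satisfy
\[
b\,q(0)>\max\Big\{0,\ (4/t)\max_{u\in U_D}G(u)q(u)\Big\},
\]
contradicting~\eqref{eq:agree}. Finally, finding $\omega_{D,b}$ is a rational linear program of size $\poly(D)$.
\end{proof}

Define $H_1=G$, and $H_{i+1}(z,u)=H_i(nz)+G(u)$ for $z\in\R^{2i}$ and $u\in\R^2$. Shrinking a distribution by a factor of $n$ makes its remaining moments very small. The next lemma cancels these moments with the new copy of $G$, at points where all earlier copies vanish.

\begin{lemma}\label{lem:stack}
For each $i\le j$, one can compute in time $\poly(\log n)$ a finitely supported distribution $\pi_i$ on the unit ball of $\R^{2i}$, and an integer $D_i=\Theta(\log^i n)$, such that:
\begin{enumerate}[label=(\roman*),leftmargin=*]
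\item $\E_{\pi_i}|H_i|\ge2^{-i-2}n^{-16}$; and
\item $\E_{\pi_i}[H_i\,p]=0$ for every polynomial $p$ of degree at most $D_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $i=1$, take $D_1=\lfloor\log n\rfloor$ and let $\pi_1$ be proportional to $\omega_{D_1,+1}+\omega_{D_1,-1}$.

Suppose that $\pi_i$ is given. Let $\nu$ be its image under $z\mapsto z/n$, and let $\psi$ be the signed measure $H_i(nz)\,d\nu(z)$. It annihilates polynomials of degree at most $D_i$. It has total variation at most $2i$ and is supported in the ball of radius $1/n$. Hence every monomial has integral at most $2i\,n^{-D_i}$ in absolute value under $\psi$.

Put $D'=\lfloor c\,D_i\log n\rfloor$ for a small constant $c>0$, and put $a=1/(8i)$. Let $\Xi\subset[a,2a]^{2i}$ be the product grid with $D'+1$ equally spaced points on each axis. Every $\xi\in\Xi$ satisfies $\|\xi\|\le1/2$ and $H_i(n\xi)=0$.

Let $\Lambda_\xi$, for $\xi\in\Xi$, be the tensor-product Lagrange basis. The absolute values of the coefficients of each univariate factor sum to at most
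\[
\max_{0\le r\le D'}\frac{2^{D'}}{(a/D')^{D'}\,r!\,(D'-r)!}\le(4e/a)^{D'} .
\]
So the numbers $\theta_\xi=\int\Lambda_\xi\,d\psi$ satisfy $\sum_\xi|\theta_\xi|\le2^{O(D')}n^{-D_i}$. Consider the nonnegative measure
\[
\mu=\nu\otimes\delta_0+\sum_{\xi:\,\theta_\xi\ne0}|\theta_\xi|\;\delta_\xi\otimes\omega_{D',-\sgn(\theta_\xi)} .
\]
For $p$ of degree at most $D'$, Lemma~\ref{lem:corner} and Lagrange interpolation give
\[
\int H_{i+1}\,p\;d\mu=\int p(z,0)\,d\psi(z)-\sum_\xi\theta_\xi\,p(\xi,0)=0 .
\]
The second part of $\mu$ has mass at most $2^{O(D')}n^{-D_i}$, which is at most $1$ when $c$ is small. Normalizing $\mu$ thus divides it by at most $2$. The result is $\pi_{i+1}$, with $D_{i+1}=D'$.
\end{proof}

\begin{proposition}\label{prop:gadget}
There are a function $g:\R^m\to\R$, a finitely supported distribution $\pi$, and an integer $D=\Theta(\log^jn)$, all computable in time $\poly(n)$, such that:
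\begin{enumerate}[label=(\roman*),leftmargin=*]
\item $g=\sum_{i\le k_j}\pm\relu(P_i)$, where the $P_i$ are polynomials of degree at most $6$ with coefficients bounded by $n^{O(1)}$;
\item $g$ is $n^{O(1)}$-Lipschitz, $|g|\le m$, and $g(z)=0$ whenever $\|z\|\ge2$;
\item $\pi$ is supported in the ball of radius $1/n$, and $\E_\pi|g|\ge n^{-O(1)}$;
\item $\E_\pi[g\,p]=0$ for every polynomial $p$ of degree at most $D$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $D=D_j$, and let $\nu$ be the image of $\pi_j$ under $z\mapsto z/n$. If $j=1$, take $g(z)=G(nz)$ and $\pi=\nu$. If $j\ge2$, take
\[
g(z)=\relu(1-\|z\|^2/4)\cdot H_j(nz),\qquad d\pi(z)\propto\frac{d\nu(z)}{1-\|z\|^2/4}.
\]
Items (ii)--(iv) follow from the properties of $G$ and Lemma~\ref{lem:stack}. For item (i) with $j\ge2$, note that $g$ is a signed sum of $3j$ products of two ReLUs of quadratics. Each product is a signed sum of five ReLUs, by the identities
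\begin{align*}
2\,\relu(a)\,\relu(b)&=\relu(-ab)+a\,\relu(b)+b\,\relu(a),\\
4a\,\relu(b)&=\relu((a+1)^2b)-\relu((a-1)^2b).\qedhere
\end{align*}
\end{proof}

\subsection{The Full Hard Instance Construction}\label{ssec:sample}

\paragraph{The Random Basis}
Let $\mathcal B$ be the law of $4I+U\in\R^{m\times m}$. The entries of $U$ are independent, and each is the average of $D+1$ independent uniform variables on $[-1/m,1/m]$. Then $\|U\|\le1$, so the singular values of $B\sim\mathcal B$ lie in $[3,5]$. Put $\Delta=1/\E_{B\sim\mathcal B}[1/|\det B|]$, which lies in $[3^m,5^m]$.

\paragraph{The Veronese Map}
View $X\in\R^{m\times n}$ as a vector. Let $V(X)=\big((1,X)/(2n^2)\big)^{\otimes6}$ if $\|X\|_F\le n^2$, and let $V(X)=0$ otherwise. Then $V(X)$ lies in the unit ball of $\R^d$.

For $s\in\{\pm1\}^n$, each $P_i(Xs)$ is a polynomial in $X$ of degree at most $6$ with coefficients bounded by $n^{O(1)}$. We can therefore fix $\kappa\le1/m$, with $\kappa\ge n^{-O(1)}$, such that for every $s$ there is a signed sum $f_s$ of $k_j$ ReLUs satisfying
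\begin{equation}\label{eq:fs}
f_s(V(X))=\kappa\,g(Xs)\qquad\text{whenever }\|X\|_F\le n^2 .
\end{equation}
The factor $\kappa$ brings the norms of the weight vectors down to at most $1$.

\begin{algorithm}[h]
\caption{Generating One Labeled Example}\label{alg:sample}
\textbf{Input:} $m$ samples of $\tlwe(n,\sigma)$, arranged as the rows of $A\in\T^{m\times n}$.

\textbf{Output:} A pair $(x,y)\in\R^d\times\{\pm1\}$.
\begin{enumerate}[leftmargin=*]
\item Draw $c\sim\pi$.
\item Draw $B\sim\mathcal B$ and accept it with probability $3^m/|\det B|$. Repeat until a basis is accepted.
\item Add $B^{-1}c$ to the last column of $A$, modulo $1$.
\item For each column $A_i$, draw $X_i$ from the discrete Gaussian of width $R=5\sqrt n$ on $B(A_i+\Z^m)$. Let $X$ have columns $X_1,\dots,X_n$.
\item Output $x=V(X)$ and a random sign $y$ with mean $\kappa\,g(c)$.
\end{enumerate}
\end{algorithm}

The algorithm does not use the secret. For $u\in\R^m$, write $\Theta(u)=\sum_{v\in\Z^m}\rho_\sigma(u-v)$. The next two lemmas describe the law of $X$. They are proved by changes of variables in Appendix~\ref{app:red}.

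\begin{lemma}\label{lem:density}
Let $\sigma\ge2^{-n}$. Given $B$ and $c$, the density of $X$ is $(1\pm2^{-n})\rho_R(X)$ under the null hypothesis. Under the alternative hypothesis with secret $s$, it is
\[
(1\pm2^{-n})\,\rho_R(X)\,\Theta\big(B^{-1}(Xs-c)\big).
\]
In both cases, $\pr[\|X\|_F>n^2]\le2^{-n}$.
\end{lemma}

\begin{lemma}\label{lem:expand}
Assume the alternative hypothesis with secret $s$. Let $\phi:\R^{m\times n}\to[-1,1]$ be measurable, and put $\Psi(z)=\rho_{5n}(z)\,\E_{X\sim\rho_R}[\phi(X)\mid Xs=z]$. For every bounded measurable function $Q$,
\[
\E[\phi(X)\,Q(c,Xs)]=\Delta\sum_{v\in\Z^m}\E\big[\Psi(z_v)\,Q(c,z_v)\big]\pm2^{1-n}\|Q\|_\infty .
\]
On the right, $z_v=c+B(v+e)$, where $c\sim\pi$, $B\sim\mathcal B$ and $e\sim\rho_\sigma$ are independent.
\end{lemma}

\paragraph{Alternative Hypothesis Analysis}
We first show that averaging over the basis removes the bias of the label at every nonzero lattice point.

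\begin{lemma}\label{lem:erase}
Let $w\in\R^m$ satisfy $\|w\|_\infty\ge1/2$, and let $\Psi:\R^m\to\R$ be bounded and measurable. Then
\[
\Big|\E_{c\sim\pi,\,B\sim\mathcal B}\big[g(c)\,\Psi(c+Bw)\big]\Big|\le m\,(11m^2/n)^D\,\|\Psi\|_\infty .
\]
\end{lemma}

\begin{proof}
Let $F(c)=\E_B[\Psi(c+Bw)]$, and choose $i$ with $|w_i|\ge1/2$. The contribution of the $i$-th column of $U$ to $Bw$ is a sum of $D+1$ independent vectors. Each is uniform on a cube of side
\[
a=\frac{2|w_i|}{m(D+1)}\ge\frac1{2mD}.
\]
So $F$ is obtained from a function bounded by $\|\Psi\|_\infty$ by averaging $D+1$ times over such a cube.

The first average gives a continuous function. If $W$ is bounded and continuous, a partial derivative of its cube average equals $1/a$ times the difference of its averages over two opposite faces. This derivative is continuous and bounded by $2\|W\|_\infty/a$. Using one average for each derivative, we find that $F$ has continuous partial derivatives of order $D$, bounded by $(4mD)^D\|\Psi\|_\infty$.

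Let $p$ be the Taylor polynomial of $F$ at the origin of degree $D-1$. On the support of $\pi$ we have $\|c\|_1\le m/n$, so
\[
|F(c)-p(c)|\le\frac{(4mD\,\|c\|_1)^D}{D!}\,\|\Psi\|_\infty\le(11m^2/n)^D\,\|\Psi\|_\infty .
\]
The lemma follows from $\E_\pi[g\,p]=0$ and $|g|\le m$.
\end{proof}

\begin{lemma}\label{lem:alt}
There are constants $C_1,C_2$ such that the following holds for $2^{-n}\le\sigma\le n^{-C_1}$. Under the alternative hypothesis with secret $s$, the output of Algorithm~\ref{alg:sample} satisfies:
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item $\E\,\big|\E[y\mid x]-f_s(x)\big|\le n^{C_2}\sigma+n^{-D/2}$; and
\item $\E[f_s(x)^2]\ge n^{-C_2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $\phi(X)$ be the sign of $\E[y\mid x]-f_s(x)$ at $x=V(X)$. By~\eqref{eq:fs} and Lemma~\ref{lem:density}, the quantity to be bounded equals
\[
\kappa\,\E\big[\phi(X)\,(g(c)-g(Xs))\big]\pm O(2^{-n}).
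\]
Since $\kappa\le1$ and $\Delta=O(1)$, Lemma~\ref{lem:expand} reduces our task to bounding
\[
\sum_{v\in\Z^m}\E\big[\Psi(z_v)\,(g(c)-g(z_v))\big],\qquad\text{where }|\Psi|\le\rho_{5n}.
\]
We split this sum into three parts.

\emph{Large noise.} The event $\|e\|>1/10$ has probability $O(\sigma)$, by Markov's inequality. Fact~\ref{fact:poisson} gives $\sum_v\rho_{5n}(z_v)\le1$ for all $c$, $B$ and $e$. So this event contributes $O(\sigma)$.

\emph{The common point.} For $v=0$, we have $|g(c)-g(z_0)|\le n^{O(1)}\|e\|$ by the Lipschitz bound. This term contributes at most $n^{O(1)}\sigma$.

\emph{The other lattice points.} Fix $v\ne0$ and $e$ with $\|e\|\le1/10$. For all $c$ and $B$,
\[
\|z_v\|\ge3\big(\|v\|-1/10\big)-1/n\ge2\|v\|\ge2 .
\]
Thus $g(z_v)=0$. We may also replace $\Psi$ by its restriction to $\{z:\|z\|\ge2\|v\|\}$, which is bounded by $\rho_{5n}(2v)$. Lemma~\ref{lem:erase} with $w=v+e$ bounds the expectation over $c$ and $B$ by $m(11m^2/n)^D\rho_{5n}(2v)$. By Fact~\ref{fact:poisson}, $\sum_v\rho_{5n}(2v)\le1$. So these terms contribute at most $m(11m^2/n)^D$ in total.

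Adding the three parts proves (i), since $D=\Theta(\log^jn)$ and $n$ is large.

(ii) Apply Lemma~\ref{lem:expand} with $\phi=1$ and $Q(c,z)=|g(z)|$. Keep only the term $v=0$ and the event $\|e\|\le1/10$. On this event $\rho_{5n}(z_0)\ge(5n)^{-m}/2$, and hence
\[
\E|g(Xs)|\ge\tfrac12(5n)^{-m}\Big(\tfrac12\E_\pi|g|-n^{O(1)}\sigma\Big)-O(2^{-n}).
\]
This is at least $n^{-O(1)}$ when $C_1$ is large. Now use~\eqref{eq:fs} and $\E[f_s^2]\ge(\E|f_s|)^2$.
\end{proof}

\paragraph{Null Hypothesis Analysis}
When the input is uniform, no hypothesis correlates with the label.

\begin{lemma}\label{lem:null}
Under the null hypothesis, $|\E[y\,h(x)]|\le2^{-n}$ for every measurable $h:\R^d\to[-1,1]$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:density}, $\E[h(x)\mid B,c]$ is within $2^{-n}$ of a number that depends on neither $B$ nor $c$. It remains to use $\E_\pi[g]=0$ and $\kappa|g|\le1$.
\end{proof}

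\paragraph{Putting Everything Together}
We now turn a learner into a test.

\begin{proof}[Proof of Theorem~\ref{thm:red}]
Take $C_0=\max\{C_1,C_2\}+1$, and choose $c_0$ so that $2^{c_0\log^{j+1}n}\le n^{D/4}$. Generate $2T$ examples with Algorithm~\ref{alg:sample}. Run the learner on the first $T$ of them, and clip its hypothesis $h$ to $[-1,1]$. Any computation that exceeds the time bound is stopped and its value is taken to be $0$. Accept if the mean of $y\,h(x)$ over the remaining $T$ examples is at least $\eps$.

Since $T\ge\eps^{-3}$, Hoeffding's inequality puts this mean within $\eps/2$ of its expectation with probability $1-o(1)$. By Lemma~\ref{lem:null}, the test accepts with probability $o(1)$ under the null hypothesis.

Under the alternative hypothesis, fix $s$. Consider the distribution with the same marginal on $x$ and with labels in $\{\pm1\}$ of conditional mean exactly $f_s(x)$. By Lemma~\ref{lem:alt}(i), drawing all $2T$ examples from this distribution changes the acceptance probability by at most $T(n^{C_2}\sigma+n^{-D/2})=o(1)$.

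On this distribution, the learner achieves $\E[(h-f_s)^2]\le\eps$ with probability at least $2/3$. In that case, Lemma~\ref{lem:alt}(ii) gives
\[
\E[y\,h]=\E[f_s\,h]\ge\tfrac12\big(\E[f_s^2]-\E[(h-f_s)^2]\big)\ge2\eps .
\]
So the test accepts with probability at least $2/3-o(1)$.
\end{proof}

\section{A Quasi-Polynomial Time Algorithm}\label{sec:alg}

Fix $k\ge1$ and $\eps\in(0,1)$. Define
\[
K=(k+1)2^k,\qquad L_0=\lceil\log(2^{2k+6}/\eps)\rceil,\qquad L_{i+1}=40K^3L_i^2,\qquad N=L_{K+1}.
\]
Then $N=O_k(\log^{a_k}(2/\eps))$ with $a_k=2^{K+1}$. We use the Veronese map $\Phi(x)=\big((1,x)/\sqrt2\big)^{\otimes N}$, which has norm at most $1$ on the unit ball. The algorithm rests on the following lemma.

\begin{lemma}\label{lem:corr}
Let $f$ be a network of size $k$, let $v\in[-1,1]$, and let $x$ have any distribution on the unit ball. If $\E[(f(x)-v)^2]\ge\eps/2$, then $\big\|\E[(f(x)-v)\,\Phi(x)]\big\|\ge4^{-N}$.
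\end{lemma}

Absorb $-v$ into the output bias $b_{k+1}$. For $I\subseteq\{1,\dots,k\}$ and $i\le k+1$, define the affine form
\[
\lambda_{i,I}(x)=2^{-k-2}\big(\langle w_i,x\rangle+b_i\big)+\sum_{j\in I,\ j<i}a_{ij}\,\lambda_{j,I}(x).
\]
Let $\mathcal L$ be the set of these forms, so that $|\mathcal L|\le K$. Call $\|w\|+|b|$ the \emph{weight} of the form $\langle w,x\rangle+b$. By induction on $i$, every form in $\mathcal L$ has weight at most $1$.

Let $F=2^{-k-2}(f-v)$. At each point, $F$ equals $\lambda_{k+1,I}$, where $I$ is the set of active units. Hence $|F|\le1$ on the unit ball. The next claim says that very small forms are not needed to find the sign of $F$. It is proved in Appendix~\ref{app:alg}.

\begin{claim}\label{clm:sign}
For every $S\subseteq\mathcal L$ there is a function $\chi:\{\pm1\}^S\to\{\pm1\}$ with the following property, for all $\tau>0$. Suppose that, at a point $x$, the forms in $S$ are nonzero, the other forms have absolute value less than $\tau$, and $|F(x)|\ge2^k\tau$. Then $\sgn(F(x))=\chi\big((\sgn\,\lambda(x))_{\lambda\in S}\big)$.
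\end{claim}

\begin{proof}[Proof of Lemma~\ref{lem:corr}]
\emph{Choosing the forms.} Let $\mathcal E(S,L)$ be the event that $|F(x)|\ge2^{-L}$ and $|\lambda(x)|\ge2^{-L}$ for all $\lambda\in S$. Call a set $S\subseteq\mathcal L$ \emph{heavy} if $\pr[\mathcal E(S,L_{|S|})]\ge2^{-L_{|S|}}$. The empty set is heavy, because $\E[F^2]\ge2\cdot2^{-L_0}$ and $|F|\le1$.

Let $S$ be a heavy set of maximum size, and put $L=L_{|S|}$ and $L'=L_{|S|+1}$. By maximality, the event
\[
\mathcal Z=\bigcup_{\lambda\in\mathcal L\setminus S}\mathcal E(S\cup\{\lambda\},L')
\]
has probability at most $K2^{-L'}$.

\emph{The polynomial.} Put $J=6KL$ and
\[
r(t)=\prod_{i=0}^{J}\Big(\frac{t+2^{-i}}2\Big)^{2K}.
\]
On $[-1,1]$ we have $0\le r\le1$, and:
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item if $t\ge2^{-L}$, then $r(t)\ge2^{-4KL(J+1)}$;
\item if $|t|<2^{-J}$, then $r(t)\le2^{-KJ(J+1)}$;
\item if $t\ge2^{-J}$, then $r(-t)\le9^{-K}r(t)$.
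\end{enumerate}
For (a), each base is at least $2^{-2L}$. For (b), the $i$-th base is at most $2^{-i}$ in absolute value. For (c), each ratio $|t-2^{-i}|/(t+2^{-i})$ is at most $1$, and it is at most $1/3$ for an $i$ with $2^{-i}\le t\le2^{1-i}$.

With $\chi$ as in Claim~\ref{clm:sign}, define
\[
P(x)=2^{-K}\sum_{\varsigma\in\{\pm1\}^S}\chi(\varsigma)\prod_{\lambda\in S}r(\varsigma_\lambda\,\lambda(x)).
\]
Then $|P|\le1$ on the unit ball. Suppose that every form in $S$ has absolute value at least $2^{-J}$ at $x$, and let $\varsigma(x)$ be the vector of their signs. By (c), the other terms of the sum together are at most $(2/9)^K\le1/2$ times the term indexed by $\varsigma(x)$, in absolute value. Therefore
\begin{equation}\label{eq:dom}
\chi(\varsigma(x))\,P(x)\ge2^{-K-1}\prod_{\lambda\in S}r(|\lambda(x)|).
\end{equation}

\emph{The correlation.} Put $\Gamma=5K^2L(J+1)$. Then $\Gamma\le35K^3L^2$, whereas $L'=40K^3L^2$. We divide the points into three classes.
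\begin{enumerate}[leftmargin=*]
\item Some form in $S$ has absolute value less than $2^{-J}$. Here (b) gives $|FP|\le2^{-KJ(J+1)}\le2^{-\Gamma}/4$.
\item Otherwise, $x\in\mathcal Z$ or $|F(x)|<2^{k-L'}$. These points contribute at most $2K2^{-L'}\le2^{-\Gamma}/4$ to $\E|FP|$.
\item All remaining points. Since $x\notin\mathcal Z$ and $J\le L'$, every form outside $S$ has absolute value less than $2^{-L'}$. Claim~\ref{clm:sign} and~\eqref{eq:dom} give $FP\ge0$.
\end{enumerate}
The third class contains $\mathcal E(S,L)\setminus\mathcal Z$, which has probability at least $2^{-L-1}$. By (a) and~\eqref{eq:dom}, this event contributes at least
\[
2^{-L-1}\cdot2^{-L}\cdot2^{-K-1-4K^2L(J+1)}\ge2^{-\Gamma}
\]
to $\E[FP]$. Altogether, $\E[FP]\ge2^{-\Gamma-1}\ge2^{-N}$.

\emph{The norm.} Each product in $P$ consists of at most $2K^2(J+1)\le N$ affine factors of weight at most $1$. Pad it to $N$ factors with the constant $1$. Each factor is the inner product of $(1,x)/\sqrt2$ with a vector of norm at most $\sqrt2$. Hence $P(x)=\langle p,\Phi(x)\rangle$ for some $p$ with $\|p\|\le2^{N/2}$. The Cauchy--Schwarz inequality completes the proof.
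\end{proof}

Let $\alpha=4^{-N}\eps/8$, and let $\mathcal V$ be the set of multiples of $1/\lceil64/\alpha^2\rceil$ in $[-1,1]$. Algorithm~\ref{alg:learn} removes the correlation of Lemma~\ref{lem:corr} on each level set of its current hypothesis. Appendix~\ref{app:alg} shows that it satisfies Theorem~\ref{thm:alg}.

\begin{algorithm}[h]
\caption{Learning a Network of Size $k$}\label{alg:learn}
Start with $h\equiv0$. Repeat the following at most $17/\alpha^2$ times.
\begin{enumerate}[leftmargin=*]
\item Draw $M=\lceil C\alpha^{-8}\rceil$ fresh samples, where $C$ is a large universal constant.
\item For each $v\in\mathcal V$, let $\hat\mu_v$ be the empirical mean of $\mathbf 1\{h(x)=v\}\,(y-v)\,\Phi(x)$.
\item If $\sum_v\|\hat\mu_v\|\le\alpha/2$, output $h$ and stop.
\item Let $u_v=\hat\mu_v/\|\hat\mu_v\|$, with $u_v=0$ if $\hat\mu_v=0$. Replace $h(x)$ by the point of $\mathcal V$ nearest to $h(x)+(\alpha/4)\langle u_{h(x)},\Phi(x)\rangle$.
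\end{enumerate}
\end{algorithm}

\section{Discussion}\label{sec:disc}

Under standard LWE assumptions, learning ReLU networks of any fixed size $k\ge3$ with zero-mean noise has quasi-polynomial complexity in $1/\eps$. Three questions remain.

The first is whether two ReLUs can be learned in polynomial time. Theorem~\ref{thm:alg} covers this case, but Proposition~\ref{prop:gadget} has no analogue for it. Indeed, $g=\relu(P_1)-\relu(P_2)$ satisfies $g\cdot(P_1-P_2)\ge g^2$, so $g$ always correlates with a polynomial of constant degree.

The second is the growth of the best exponent $a_k$. Our lower bound on it is linear in $k$, and our upper bound is doubly exponential.

The third is the role of the noise. The reduction outputs random labels at points where the network vanishes, and these labels hide the small region where it does not. It therefore gives no lower bound for exact labels, or for additive noise that is independent of $x$.

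\appendix
\section*{Appendix}

\section{Omitted Proofs from Section~\ref{sec:red}}\label{app:red}

\begin{proof}[Proof of Lemma~\ref{lem:density}]
Under the alternative hypothesis, the input $A$ has density $\Theta(As)$ on $\T^{m\times n}$. Since $s_n=1$, its density after Step~3 is $\Theta(As-B^{-1}c)$.

The matrix $X$ determines $A=B^{-1}X\bmod1$. The function $\Theta$ is $\Z^m$-periodic, and $s$ is an integer vector. Changing variables in each column, we find that $X$ has density
\[
\Theta\big(B^{-1}(Xs-c)\big)\prod_{i=1}^n\frac{\rho_R(X_i)}{|\det B|\sum_{v\in\Z^m}\rho_R(X_i+Bv)} .
\]
By Fact~\ref{fact:poisson}, the product of the denominators is $1\pm O(ne^{-\pi n})$. This gives the stated density. The null case is the same computation with $\Theta$ replaced by $1$.

For the tail bound, note that $\E_{X\sim\rho_R}\exp\big(\pi\|X\|_F^2/(2R^2)\big)=2^{mn/2}$. So under $\rho_R$, the event $\|X\|_F>n^2$ has probability $2^{-\Omega(n^3)}$. Finally, $\Theta\le(1+1/\sigma)^m\le2^{O(n)}$.
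\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:expand}]
Dropping the factor $1\pm2^{-n}$ from the density in Lemma~\ref{lem:density} changes the expectation by at most $2^{1-n}\|Q\|_\infty$. If $X\sim\rho_R$, then $Xs$ has density $\rho_{R\sqrt n}=\rho_{5n}$. For fixed $B$ and $c$, what remains is therefore
\[
\int_{\R^m}\Psi(z)\,Q(c,z)\sum_{v\in\Z^m}\rho_\sigma\big(B^{-1}(z-c)-v\big)\,dz
=|\det B|\sum_{v\in\Z^m}\E_{e\sim\rho_\sigma}\big[\Psi(z_v)\,Q(c,z_v)\big].
\]
The basis accepted in Step~2 has density $\Delta/|\det B|$ with respect to $\mathcal B$. So the determinant cancels when we average over $B$ and $c$.
\end{proof}

\section{Omitted Proofs from Section~\ref{sec:alg}}\label{app:alg}

\begin{proof}[Proof of Claim~\ref{clm:sign}]
Given signs for the forms in $S$, we build a set $I$ by scanning $i=1,\dots,k$. The form $\lambda_{i,I}$ depends only on the elements of $I$ that are smaller than $i$. We put $i$ in $I$ if this form belongs to $S$ and has sign $+1$. At the end, $\chi$ outputs the sign of $\lambda_{k+1,I}$ if this form belongs to $S$, and it outputs $+1$ otherwise.

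Let $x$ be as in the claim. For every $i\le k$,
\[
\big|\relu(\lambda_{i,I}(x))-\mathbf 1\{i\in I\}\,\lambda_{i,I}(x)\big|\le\tau .
\]
Indeed, the left side is zero if $\lambda_{i,I}\in S$, and it is less than $\tau$ otherwise. The function $\relu$ is $1$-Lipschitz and positively homogeneous. So the errors $e_i=|2^{-k-2}p_i(x)-\lambda_{i,I}(x)|$ satisfy $e_i\le\sum_{j<i}(e_j+\tau)$, which gives $e_i\le(2^{i-1}-1)\tau$.

In particular, $|F(x)-\lambda_{k+1,I}(x)|\le(2^k-1)\tau$. Hence $\lambda_{k+1,I}(x)$ has the sign of $F(x)$ and has absolute value at least $\tau$. The latter forces $\lambda_{k+1,I}\in S$, so $\chi$ outputs this sign.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Consider one round, with current hypothesis $h$. Let $\gamma_v=\pr[h(x)=v]$ and
\[
\mu_v=\E\big[\mathbf 1\{h(x)=v\}\,(f(x)-v)\,\Phi(x)\big].
\]
Then $\E[\hat\mu_v]=\mu_v$ and $\E\|\hat\mu_v-\mu_v\|^2\le4\gamma_v/M$. Consequently,
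\[
\E\sum_v\|\hat\mu_v-\mu_v\|\le2\sqrt{|\mathcal V|/M}=O(\alpha^3/\sqrt C).
\]
By Markov's inequality and a union bound, with probability at least $2/3$ we have $\sum_v\|\hat\mu_v-\mu_v\|\le\alpha/8$ in every round. Assume that this happens. Note also that $|f(x)|\le1$ almost surely.

\emph{Progress.} Suppose that the round does not stop. Let $q(x)=\langle u_{h(x)},\Phi(x)\rangle$, so that $|q|\le1$. Then
\[
\E[(f-h)\,q]=\sum_v\langle u_v,\mu_v\rangle\ge\sum_v\|\hat\mu_v\|-\alpha/8\ge3\alpha/8 .
\]
Replacing $h$ by $h+(\alpha/4)q$ lowers $\E[(f-h)^2]$ by at least $3\alpha^2/16-\alpha^2/16=\alpha^2/8$. Clipping to $[-1,1]$ does not increase the error. Rounding to $\mathcal V$ increases it by at most $4\cdot\alpha^2/64$. So each update gains at least $\alpha^2/16$. The initial error is at most $1$, so the algorithm stops within $17/\alpha^2$ rounds.

\emph{Correctness.} When the algorithm stops, $\sum_v\|\mu_v\|\le\alpha$. Call $v$ \emph{bad} if $\gamma_v>0$ and $\E[(f-v)^2\mid h=v]\ge\eps/2$. Lemma~\ref{lem:corr}, applied to the conditional distribution, gives $\|\mu_v\|\ge4^{-N}\gamma_v$ for every bad $v$. So the bad values have total probability at most $4^N\alpha=\eps/8$. Therefore $\E[(f-h)^2]\le\eps/2+4\cdot\eps/8=\eps$.

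\emph{Running time.} Each $\hat\mu_v$ is stored as a linear combination of the vectors $\Phi(x)$ at the sample points. All norms and all values of $h$ are computed from $\langle\Phi(x),\Phi(x')\rangle=\big((1+\langle x,x'\rangle)/2\big)^N$. The algorithm thus uses $\poly(1/\alpha)=2^{O(N)}$ samples and time $d\cdot2^{O(N)}$.
\end{proof}

\section{Putting Everything Together: Proof of Theorem~\ref{thm:hard}}

Let $n=\ell^2+1$, and let $d$, $\eps$, $c_0$ and $C_0$ be as in Theorem~\ref{thm:red}. Both $d$ and $1/\eps$ are fixed polynomials in $n$.

For part (i), take $j=1$. A learner running in time $\poly(d,1/\eps)$ runs in time $T=n^{C}$ for some integer $C\ge3C_0$.

For part (ii), take $c_j=c_0/(2C_0^{j+1})$. For large $n$, a learner running in time $\poly(d)\cdot2^{c_j\log^{j+1}(1/\eps)}$ runs in time $T=\lfloor2^{c_0\log^{j+1}n}\rfloor$.

In either case, set $q=\ell^2T^2$. For large $\ell$, the width $\sigma=\Theta(\ell^{3/2}/q)$ of Fact~\ref{fact:torus} lies in $[2^{-n},T^{-2}]$. Theorem~\ref{thm:red} and Fact~\ref{fact:torus} then give an algorithm for $\lwe(\ell,q)$ with running time $\poly(T)$ and advantage $\Omega(1/T)$. The quantities $T$ and $q$ are polynomial in $\ell$ in part (i), and quasi-polynomial in $\ell$ in part (ii). This contradicts the corresponding form of Assumption~\ref{asm:lwe}. \qed

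\end{document}
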